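\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Superlinear convergence of a family of spectral gradient methods for nonquadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dai, Huang and Liu showed that convex combinations of the two Barzilai--Borwein (BB) stepsizes give $R$-superlinear convergence on two-dimensional strictly convex quadratics, under a condition on the starting points. We extend this theorem to every $C^2$ function of two variables near a nondegenerate minimizer. For a fixed combination, including either BB method, superlinear convergence holds from a whole neighborhood of the minimizer unless the first stepsize takes one particular value. The $R$-order, however, is not the order $\sqrt2$ known for quadratics. If two third derivatives are nonzero, it equals $(3+\sqrt5)^{1/8}\approx1.2299$ for a proportion of the starting data that tends to one near the minimizer.
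\end{abstract}

\section{Introduction}

We are concerned with the problem
\[
\min_{x\in\mathbb R^n} f(x),
\]
where $f$ is twice continuously differentiable, and with gradient iterations
\[
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).
\]
Writing $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, Barzilai and Borwein \cite{BB} derived from the secant equation the stepsizes
\[
\alpha_k^{BB1}=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\qquad
\alpha_k^{BB2}=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}.
\]
Dai, Huang and Liu \cite{DHL} embedded them in the family
\begin{equation}\label{fam}
\alpha_k=\gamma_k\alpha_k^{BB1}+(1-\gamma_k)\alpha_k^{BB2},\qquad \gamma_k\in[0,1],\quad k\ge2.
\end{equation}

Much is known for strictly convex quadratics. In two dimensions the BB method has $R$-order $\sqrt2$ \cite{BB}, apart from a balanced trajectory isolated by Dai \cite{Dai}. Theorem 2 of \cite{DHL} gives $R$-superlinear convergence of \eqref{fam} in two dimensions when the first two gradients are sufficiently unbalanced. Li and Wang \cite{LW} determined the exceptional starting points of cyclic steepest descent, and \cite{3D} studies superlinear convergence of the BB method in three dimensions. In general dimension, convergence is due to Raydan \cite{Ray} and $R$-linear convergence to Dai and Liao \cite{DL}. Li, Jiang and Hong \cite{LJH} showed that superlinear convergence fails on an open set of problems for each $n\ge4$.

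For nonquadratic functions the BB method may fail to converge from a remote starting point, even under strong convexity \cite{BDH}. Locally, comparison with the quadratic model gives $R$-linear convergence \cite{DL,DHSZ}. Yang and Yuan \cite{YY} proved that the sharp worst-case local rate of either BB method is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the Hessian at the minimizer. To our knowledge, superlinear convergence on general functions of two variables has not been proved for any member of \eqref{fam}. The difficulty is that it relies on one gradient component becoming far smaller than the other, and then the nonquadratic terms are no longer negligible.

We prove three results for such functions. Let $\lambda_1<\lambda_2$ be the eigenvalues of the Hessian at the minimizer.
\begin{itemize}
\item Theorem 2 of \cite{DHL} holds locally for all $C^2$ functions and all sequences $\gamma_k$, under a weaker starting condition. The convergence is three-step $Q$-superlinear (Theorem \ref{th1}).
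\item For fixed $\gamma_k$ and any $\alpha_1\ne2/(\lambda_1+\lambda_2)$, no starting condition is needed: every $x_1$ near the minimizer gives superlinear convergence (Theorem \ref{th2}).
\item For a $C^3$ function with two nonzero third derivatives, the typical $R$-order is exactly $(3+\sqrt5)^{1/8}$ (Theorem \ref{th3}).
\end{itemize}
The first two statements hold in any dimension if that Hessian has two distinct eigenvalues.

Section 2 establishes an alignment property of the family that withstands nonquadratic terms. Section 3 contains the convergence analysis, and Section 4 determines the $R$-order. Section 5 concludes.

\section{Alignment property of the family \eqref{fam}}

Throughout, $f$ is $C^2$ near $0$, $\nabla f(0)=0$, and $A=\nabla^2f(0)$ has exactly two distinct eigenvalues $0<\lambda_1<\lambda_2$. Let $P_1,P_2$ be the spectral projectors and $\kappa=\lambda_2/\lambda_1$. The first stepsize lies in a fixed compact interval $\mathcal I\subset(0,\infty)$. Unless stated otherwise, positive constants $c,C$ depend only on $f$ and $\mathcal I$, and $p\asymp q$ means $cq\le p\le Cq$. Finite termination counts as superlinear convergence, so we assume $g_k\ne0$ in the proofs.

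With $H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, we have
\begin{equation}\label{basic}
g_{k+1}=(I-\alpha_kH_k)g_k,\quad
\frac1{\alpha_{k+1}^{BB1}}=\frac{g_k^TH_kg_k}{g_k^Tg_k},\quad
\frac1{\alpha_{k+1}^{BB2}}=\frac{g_k^TH_k^2g_k}{g_k^TH_kg_k}.
\end{equation}
(If $A$ were a multiple of $I$, these identities would give $Q$-superlinear convergence at once.) While the iterates are near $0$, we have $\|g_k\|\asymp\|x_k\|$, $\alpha_k\asymp1$ and $\|g_{k+1}\|\le C\|g_k\|$. Hence
\[
\omega_k=\max_{k\le j\le k+4}\|H_j-A\|
\]
tends to zero with $\|g_k\|$, uniformly in the parameters. The alignment of the gradient with an eigenspace is measured by
\[
\eta_k=\min_{i=1,2}\frac{\|P_ig_k\|}{\|g_k\|},\qquad z_k=\min\{\eta_k,\eta_{k+1},\eta_{k+2}\}.
\]

\begin{lemma}\label{lm1}
Suppose that $\|H_j-A\|\le\omega$ for $j=k,k+1,k+2$, with $\omega$ sufficiently small. Let $\{i,i'\}=\{1,2\}$ and $\|P_ig_k\|\ge\|P_{i'}g_k\|$. Then
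\begin{gather}
|1-\alpha_{k+1}\lambda_i|\le C(\eta_k^2+\omega),\qquad |1-\alpha_{k+1}\lambda_{i'}|\ge c,\label{F0}\\
\|g_{k+2}\|\le C(\eta_k+\omega)\|g_k\|,\label{F1}\\
z_{k+1}\le C(\eta_k^2+\omega).\label{F2}
\end{gather}
\end{lemma}
\begin{proof}
Up to $O(\omega)$, the two quotients in \eqref{basic} are weighted means of $\lambda_i$ and $\lambda_{i'}$. In both, $\lambda_{i'}$ has weight $O(\eta_k^2)$ and $\lambda_i$ has weight at least $1/(1+\kappa)$. Since $1/\alpha_{k+1}$ lies between the quotients, \eqref{F0} follows; only the bound on $H_k$ was used. Then \eqref{F1} follows from
\[
g_{k+2}=(I-\alpha_{k+1}A)(I-\alpha_kA)g_k+O(\omega\|g_k\|).
\]

For \eqref{F2}, divide all gradients by $\|g_{k+1}\|$ and put $\epsilon=\eta_k^2+\omega$ and $\sigma=\|P_{i'}g_{k+1}\|$. Let $K$ be a large constant. If $\sigma\le K\omega$, then $\eta_{k+1}\le K\epsilon$. Otherwise \eqref{F0} gives
\[
\|P_ig_{k+2}\|\le C\epsilon,\qquad \|P_{i'}g_{k+2}\|\asymp\sigma.
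\]
If $\sigma\ge1/\sqrt2$, this shows $\eta_{k+2}\le C\epsilon$. If $K\omega<\sigma<1/\sqrt2$, then $\eta_{k+1}=\sigma$, and \eqref{F0} at the next index yields
\begin{align*}
\|P_ig_{k+3}\|&\le C(\sigma^2+\omega)\epsilon+C\omega(\epsilon+\sigma)\le C'\epsilon\sigma,\\
\|P_{i'}g_{k+3}\|&\ge c\sigma-C\omega\ge c\sigma/2 .
\end{align*}
Thus $\eta_{k+3}=O(\epsilon)$.
\end{proof}

\begin{lemma}\label{lm2}
There is $C_1\ge1$ such that, for sufficiently small $\omega_k$,
\begin{equation}\label{G}
z_{k+3}\le C_1(z_k^2+\omega_k),\qquad \|g_{k+4}\|\le C_1(z_k+\omega_k)\|g_{k+1}\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $z_k=\eta_j$ with $j\in\{k,k+1,k+2\}$. Starting from $j$, at most three applications of \eqref{F2} lead to an index in $\{k+3,k+4,k+5\}$. This proves the first inequality.

If $j>k$, the second follows from \eqref{F1} at $j$. If $j=k$, then \eqref{F0} gives $\eta_{k+2}\|g_{k+2}\|\le C(z_k^2+\omega_k)\|g_{k+1}\|$, and we apply \eqref{F1} at $k+2$.
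\end{proof}

\section{Convergence analysis}

We use the logarithmic recurrence of \cite{BB,Dai} in the form given in \cite{DHL}. Let
\[
m_k=\log\frac{\|P_1g_k\|}{\|P_2g_k\|},\qquad
\xi_k=m_k+(\zeta-1)m_{k-1},\qquad \zeta=\frac{1+\sqrt7\,\mathrm i}{2}.
\]
Note that $\zeta^2-\zeta+2=0$ and $|\zeta|=\sqrt2$. If $f$ is quadratic, substitution in \eqref{basic} gives, for $k\ge2$,
\begin{equation}\label{rec}
m_{k+1}=m_k-2m_{k-1}+\theta_{\gamma_k}(m_{k-1}),\qquad
\xi_{k+1}=\zeta\xi_k+\theta_{\gamma_k}(m_{k-1}).
\end{equation}
Here $\theta_\gamma(m)=\log h(e^{2m})$, where
\[
h(w)=\frac{\kappa^2+pw}{\kappa q+w},\qquad p=\gamma+(1-\gamma)\kappa,\quad q=\gamma\kappa+1-\gamma .
\]
Since $pq\ge\kappa$, the function $h$ is concave and nondecreasing, with values in $[\kappa/q,p]\subset[1,\kappa]$. In particular $0\le\theta_\gamma\le\log\kappa$.

If $m_k$ stays in a bounded set, the stepsizes given by the quadratic formulas stay in a compact subinterval of $(1/\lambda_2,1/\lambda_1)$. In that case \eqref{rec} also holds for nonquadratic $f$, with an additional error $O(\omega_{k-1})$.

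\subsection{Arbitrary $\gamma_k$}

\begin{theorem}\label{th1}
There are $r,\delta>0$ such that, for $\|x_1\|\le r$, $\alpha_1\in\mathcal I$ and any $\gamma_k\in[0,1]$, the method \eqref{fam} is well defined, $\|g_k\|\le C\|g_1\|$ and $x_k\to0$. Exactly one of the following holds:
\begin{itemize}
\item[(i)] $\|g_{k+3}\|/\|g_k\|\to0$, so that the convergence is $R$-superlinear;
\item[(ii)] $\eta_k>\delta$ and $\|g_{k+1}\|\ge c\|g_k\|$ for all $k$.
\end{itemize}
Case (i) occurs whenever $|\xi_2|\ge\frac52\log\kappa$.

If $\nabla^2f$ is H\"older continuous with exponent $\nu\in(0,1]$, the $R$-order in case (i) is at least the root $\rho>1$ of $\rho^7=\rho^4+\nu$. For $\nu=1$ this root exceeds $1.158$.
\end{theorem}
\begin{proof}
Put $\delta=1/(4C_1)$. Suppose that $\eta_K\le\delta$ and that $\|g_K\|$ is small. If $z_k\le\delta$ and $\omega_k\le\delta^2$, then \eqref{G} gives
\[
z_{k+3}\le z_k/4+C_1\omega_k\le\delta,\qquad \|g_{k+4}\|\le\|g_{k+1}\|/2.
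\]
Induction over $k=K,K+3,\dots$ keeps all later gradient norms below $C\|g_K\|$, and hence keeps $\omega_k$ small. Therefore $g_k\to0$, and $z_k\to0$ along these indices. Since $z_{k+1}\le C(z_k+\omega_k)$ by \eqref{F2}, the whole sequence $z_k$ tends to zero. Now \eqref{G} gives (i).

For the phase in which $\eta_k>\delta$, we use the endpoint inequality of Yang and Yuan \cite[Lemma 3]{YY}. For $\beta=\kappa/(\kappa+1)$ and $\alpha\in[1/\lambda_2,1/\lambda_1]$, it states that
\[
(1-\alpha\lambda_1)^\beta(\alpha\lambda_2-1)^{1-\beta}\le\frac{\kappa-1}{\kappa+1},
\]
as follows from the weighted arithmetic--geometric mean inequality. Let $V_k=\|P_1g_k\|^\beta\|P_2g_k\|^{1-\beta}$, so that $\delta\|g_k\|\le V_k\le\|g_k\|$ in this phase. By continuity, $V_{k+1}\le\beta V_k$ for $k\ge2$ as long as $\omega_{k-1}$ is small. For small $r$, induction thus gives $\|g_k\|\le C\beta^k\|g_1\|$ up to and including the first index with $\eta_k\le\delta$.

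If there is such an index, (i) holds. If not, $g_k\to0$, and (ii) holds because $\max_i|1-\alpha\lambda_i|\ge(\kappa-1)/(\kappa+1)$ for every $\alpha$.

In case (ii), $\xi_k$ is bounded and satisfies \eqref{rec} with an error that is uniformly $o(1)$ as $r\to0$. Hence
\[
|\xi_2|\le(\log\kappa+o(1))\sum_{j\ge1}2^{-j/2}<\tfrac52\log\kappa
\]
for small $r$.

Finally, consider case (i) with $\omega_k\le C\|g_k\|^\nu$. The quantities $\ell_k=-\log\|g_k\|$ and $e_k=-\log(z_k+\|g_k\|^\nu)$ tend to infinity, and \eqref{G} gives
\[
e_{k+3}\ge\min\{2e_k,\nu\ell_k\}-C,\qquad \ell_{k+4}\ge\ell_{k+1}+e_k-C.
\]
For some $c_0>0$ depending on the orbit, the inequalities
\[
\ell_k\ge c_0\rho^k+2C/\nu,\qquad e_k\ge c_0\nu\rho^{k-3}+C
\]
hold at four consecutive large indices. They persist by induction, since $\rho^3\le2$ and $\rho^7=\rho^4+\nu$.
\end{proof}

In our normalization, the hypothesis of \cite[Theorem 2]{DHL} reads $|\xi_2|>4\log\kappa$. We call an orbit \emph{exceptional} if it falls under case (ii).

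\subsection{Fixed $\gamma_k$}

Let $\gamma_k\equiv\gamma$, $\theta=\theta_\gamma$ and $\alpha_*=2/(\lambda_1+\lambda_2)$. For $\gamma\in\{0,1\}$ the recurrence \eqref{rec} is affine, and the next lemma is known \cite{Dai,YY}.

\begin{lemma}\label{lm3}
For each $\gamma\in[0,1]$, the only bounded solution of \eqref{rec} is a constant $m_*$. The linearization at $m_*$ has two nonreal eigenvalues of modulus at least $\sqrt{8/5}$.
\end{lemma}
\begin{proof}
Put $h_0=\kappa/q$ and $w=e^{2m}$. By concavity of $h$,
\begin{equation}\label{dtheta}
0\le\theta'(m)=2wh'/h\le2(1-h_0/h)\le2(1-1/\kappa).
\end{equation}
So $t(m)=2m-\theta(m)$ is an increasing bijection of $\mathbb R$. Let $m_*$ be its zero, and write $\theta(m)=\Theta(t(m))$. The definition of $h$ and the identity $w=he^t$ give
\[
h/h_0-1=e^th(p-h)/\kappa^2\le e^t/4.
\]
By \eqref{dtheta}, $0\le\Theta'(t)=\theta'/(2-\theta')\le h/h_0-1\le e^t/4$. Therefore, for $T\ge0$,
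\begin{equation}\label{sector}
\Theta(T)-\Theta(-T)\le\min\{Te^T/2,\ \log(1+e^T/4)\}\le T.
\end{equation}
For the last step, use the first term if $e^T\le2$ and the second otherwise.

Expand $2/(2-z+z^2)=\sum_{j\ge0}c_jz^j$. The first five coefficients are $1,\frac12,-\frac14,-\frac38,-\frac1{16}$, and partial fractions give $|c_j|\le\sqrt{8/7}\,2^{-j/2}$. Thus $\sum_{j\ge1}|c_j|<1.84$. Setting $z=1$ gives $\sum_{j\ge1}c_j=0$.

A bounded solution satisfies $2m_k-m_{k+1}+m_{k+2}=\theta(m_k)$. Inverting this operator on bounded sequences, we obtain
\[
t(m_k)=\sum_{j\ge1}c_j\theta(m_{k+j}).
\]
With $T=\sup_k|t(m_k)|$, inequality \eqref{sector} now gives $T\le0.92\,T$. Hence $m_k\equiv m_*$.

The characteristic polynomial at $m_*$ is $z^2-z+t'(m_*)$, and $t'(m_*)=2/(1+\Theta'(0))\ge8/5$.
\end{proof}

\begin{theorem}\label{th2}
Let $\gamma_k\equiv\gamma\in[0,1]$.
\begin{itemize}
\item[(a)] If $\alpha_*\notin\mathcal I$, there is $r>0$ such that case (i) of Theorem \ref{th1} holds for all $\|x_1\|\le r$ and all $\alpha_1\in\mathcal I$.
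\item[(b)] If $n=2$ and $\nabla^2f$ is Lipschitz continuous, then for any $\mathcal I$ and small $r$, the exceptional pairs $(x_1,\alpha_1)$ with $\|x_1\|\le r$ lie on four Lipschitz curves.
\end{itemize}
\end{theorem}
\begin{proof}
Put $W_k=(m_k,\alpha_k)$ and $W_*=(m_*,\alpha_*)$. We claim that $\sup_{k\ge1}|W_k-W_*|\to0$ as $r\to0$, uniformly over exceptional orbits.

Otherwise there are exceptional orbits with $x_1\to0$, and indices $k_j$, such that $W_{k_j}$ stays away from $W_*$. Along a subsequence, $\alpha_{k_j}\to\bar\alpha>0$ and $m_{k_j+l}\to\bar m_l$ for each $l\ge0$. The limit is a bounded solution of \eqref{rec}, so $\bar m_l\equiv m_*$. The equality $\bar m_1=\bar m_0$ forces $|1-\bar\alpha\lambda_1|=|1-\bar\alpha\lambda_2|$, that is, $\bar\alpha=\alpha_*$. This contradiction proves the claim, and (a) follows.

For (b) we use the standard cone argument of stable manifold theory. Take $A$ diagonal. Near $W_*$, each step preserves the sign of the first gradient component and reverses that of the second. Consider two exceptional orbits with the same initial signs. Let $R_k=\|g_k\|$, and let $\Delta$ denote the difference between the orbits. Since $\nabla f$ has a Lipschitz local inverse,
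\[
\|H_k-A\|\le Cr,\qquad\|\Delta H_k\|\le C(|\Delta R_k|+r|\Delta W_k|).
\]
By \eqref{basic}, $W_{k+1}$ and $R_{k+1}/R_k$ are smooth functions of $(W_k,H_k)$. At $(W_*,A)$ the ratio is $(\kappa-1)/(\kappa+1)<1$. By Lemma \ref{lm3}, the derivative of $W_{k+1}$ with respect to $W_k$ there expands a suitable norm by at least $\sqrt{8/5}>1.2$. Hence, for small $r$,
\[
|\Delta W_{k+1}|\ge1.2|\Delta W_k|-C|\Delta R_k|,\qquad
|\Delta R_{k+1}|\le|\Delta R_k|+Cr|\Delta W_k|.
\]
If $100C^2r\le1$, the inequality $|\Delta W_k|>10C|\Delta R_k|$ propagates and gives $|\Delta W_{k+1}|\ge1.1|\Delta W_k|$. As $W_k$ is bounded, we must have $|\Delta W_1|\le10C|\Delta R_1|$. So for each of the four sign patterns, $W_1$ is a Lipschitz function of $R_1$ on the exceptional set.
\end{proof}

\section{The $R$-order of convergence}

In this section $n=2$, $A=\mathrm{diag}\{\lambda_1,\lambda_2\}$, $f$ is $C^3$, and
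\begin{equation}\label{nondeg}
\partial_1^3f(0)\ne0,\qquad\partial_2^3f(0)\ne0.
\end{equation}
Let $a_k=-\log|g_k^{(1)}|$, $b_k=-\log|g_k^{(2)}|$ and $n_k=\min\{a_k,b_k\}$, so that $m_k=b_k-a_k$. Writing $t_+=\max\{t,0\}$, we compare these sequences with the model
\begin{equation}\label{model}
\begin{aligned}
a_{k+1}&=a_k+\min\{2(m_{k-1})_+,\,n_{k-1}\},\\
b_{k+1}&=b_k+\min\{2(-m_{k-1})_+,\,n_{k-1}\}.
\end{aligned}
\end{equation}
The term $n_{k-1}$ represents the error of the secant approximation. It is absent for quadratics.

\begin{lemma}\label{lm4}
There are $K$ and $C$, independent of the parameters $\gamma_k$, with the following property. Let $\hat a,\hat b$ be the right-hand sides of \eqref{model} along an orbit of Theorem \ref{th1}. If $k\ge2$, $n_{k-1}\ge K$ and
\begin{equation}\label{cond}
\bigl|2|m_{k-1}|-n_{k-1}\bigr|\ge K,\quad n_k+b_k-\hat a\ge K,\quad n_k+a_k-\hat b\ge K,
\end{equation}
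then $|a_{k+1}-\hat a|+|b_{k+1}-\hat b|\le C$.
\end{lemma}
\begin{proof}
Suppose that $m_{k-1}\ge0$; the other case is symmetric. Put $\tau=e^{-m_{k-1}}$ and $R=e^{-n_{k-1}}$. Expanding the quotients in \eqref{basic} gives
\[
1/\alpha_k=(H_{k-1})_{11}+\mu\tau^2+O(R\tau+R^2),\qquad |\mu|\asymp1.
\]
If $\tau^2\ge e^KR$, it follows that $|1-\alpha_k(H_k)_{11}|\asymp\tau^2$.

If $\tau^2\le e^{-K}R$, then $x_{k+1}=o(R)$ by \eqref{F1}, and $x_{k-1}=(g_{k-1}^{(1)}/\lambda_1,0)^T+o(R)$. Taylor expansion of the Hessian gives
\begin{align*}
(H_{k-1}-H_k)_{11}&=\tfrac12\nabla\partial_1^2f(0)^T(x_{k-1}-x_{k+1})+o(R)\\
&=\frac{\partial_1^3f(0)}{2\lambda_1}\,g_{k-1}^{(1)}+o(R).
\end{align*}
By \eqref{nondeg}, $|1-\alpha_k(H_k)_{11}|\asymp R$ for large $K$.

In both cases $|1-\alpha_k(H_k)_{22}|\asymp1$ by \eqref{F0}. The diagonal of $I-\alpha_kH_k$ therefore contributes terms of exact orders $e^{-\hat a}$ and $e^{-\hat b}$ to $g_{k+1}$. The off-diagonal terms are $O(e^{-n_k-b_k})$ and $O(e^{-n_k-a_k})$, which are negligible by \eqref{cond}.
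\end{proof}

\subsection{The model recurrence}

We say that a solution of \eqref{model} has \emph{state} $(N,X,Y)$ at index $s$ if, up to exchanging $a$ and $b$,
\[
(a_s,b_s,a_{s+1},b_{s+1})=(N,N+X,N,N+Y),\qquad 0\le X\le Y,\quad 0<Y<N.
\]
It is \emph{regular} if $2|m_k|\ne n_k$ for all $k\ge s$. Put
\[
U=\min\{2X,N\},\qquad E=\min\{2Y,N\},\qquad D=Y-U.
\]
The next two increments of $a$ are $U$ and $E$. If $D>0$, there is a third, $\min\{2D,N+U\}$. Meanwhile $b$ stays equal to $N'=N+Y$. So the next state $(N',X',Y')$ is given by
\begin{equation}\label{run}
\begin{array}{lll}
X'=-D,&Y'=X'+E&\text{at $s+2$, if }D\le0,\\[2pt]
X'=E-D,&Y'=X'+\min\{2D,N+U\}&\text{at $s+3$, if }D>0.
\end{array}
\end{equation}
We call the state \emph{short} if $D\le0$.

Formula \eqref{run} gives $E\le Y'<N'$ whenever $2Y\ne N$. Indeed, $Y'\le3Y$ if $2Y<N$. If $2Y>N$, then $Y'-N$ equals $U-Y$ or $\min\{Y-U,N+2U-Y\}$, and both are less than $Y$.

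Along a regular solution, the three expressions in \eqref{cond} are therefore positive for all $k>s$. For the last two, this is because $N'<2N$, each increment of $a$ is less than $N'$, and $N'+Y'<2N'$.

Let $v_*=(\sqrt5-1)/2$ and $S_*=\bigl(1,\frac{2-v_*}{2+v_*},v_*\bigr)$. We call a solution \emph{good} if it is regular and a subsequence of its normalized states $(1,X/N,Y/N)$ tends to $S_*$.

\begin{lemma}\label{lm5}
For almost every $(X/N,Y/N)$, the solution is good.
\end{lemma}
\begin{proof}
Write $u=U/N$ and $v=Y/N$. Along a regular solution, $v'\ge\min\{2v,1\}/(1+v)$. So $v$ eventually enters $(\frac12,1)$ and stays there.

A short state then occurs. To see this, let $d=D/N$. If two consecutive states are not short, then $U'=2X'$ and
\[
d'=\min\{3d-1,v\}/(1+v).
\]
Thus $d'<\frac12$, and $d'\le d-\frac16$ if $d\le\frac12$. This cannot continue forever.

Consider a short state, scaled so that $N=1$ and $\frac12<v\le u\le1$. By \eqref{run}, the following states are
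\[
\begin{array}{c|c|c}
&4u>1+3v&4u<1+3v\\\hline
1&(1+v,\ u-v,\ 1+u-v)&(1+v,\ u-v,\ 1+u-v)\\
2&(2+u,\ u,\ 2-u+2v)&(2+u,\ u,\ 1+3u-v)\\
3&2\,(2+v,\ 2u-v,\ 2-u+v)&(3+4u-v,\ 1+v,\ 3+2u-v)\\
4&2\,(4-u+2v,\ 5u-2v,\ 4-5u+4v)&2\,(3+3u-v,\ 1+u+v,\ 2+3u-2v)
\end{array}
\]
If $5u\ge2+3v$, the first short state is in row 3 of the left column, and row 4 is not used. Otherwise it is in row 4. We now write $(u',v')$ for the values at this first short state. There are three regions.
\begin{itemize}
\item[I.] $4u>2+3v$. Then $2X'>N'$, so $u'=1$, and $v'=1-u/(2+v)\in(\frac59,\frac23)$.
\item[II.] $4u<2+3v\le5u$. Then $u'=(4u-2v)/(2+v)$ and $v'=1-u/(2+v)\in(\frac59,\frac34)$.
\item[III.] $5u<2+3v$ and $4u\ne1+3v$. Row 4 gives $v'\in(\frac59,\frac23)$. The inequality $2X'>N'$ reads $11u>4+6v$ in the left column and $1+u<3v$ in the right. In each column it holds when $v>\frac59$.
\end{itemize}
After one return we thus have $v>\frac59$. From then on, the table shows that regularity can fail only on the lines $4u-3v=1$ and $4u-3v=2$. Moreover, regions I and III are mapped into $\{u=1,\ v<\frac23\}$, which lies in I. On that set the return takes eight steps and acts by
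\begin{equation}\label{fib}
(N,X,Y)\mapsto(4N+2Y,\ 4N-2Y,\ 2N+2Y).
\end{equation}
This map has eigenvalues $3\pm\sqrt5$ and $0$, and its normalized iterates converge to $S_*$.

So a short state with $v>\frac59$ fails to be good only if its returns stay in II forever, or stay there until they hit one of the two lines. With $\sigma=u-v$, the return map on II is
\[
\sigma'=\frac{5\sigma+2v-2}{2+v},\qquad v'=\frac{2-\sigma}{2+v}.
\]
If a tangent vector satisfies $|\mathrm d\sigma|\ge|\mathrm dv|$, then
\[
|\mathrm d\sigma'|\ge\frac{3|\mathrm d\sigma|}{2+v},\qquad|\mathrm dv'|\le\frac{2|\mathrm d\sigma|}{2+v}.
\]
This cone is therefore invariant, and $\sigma$ is expanded by at least $12/11$ when $v<\frac34$. The lines $u=\text{const}$ have their direction in the cone, while the two excluded lines do not. Since II is convex and the map is projective, at most one point of a line $u=\text{const}$ stays in II forever, and only countably many hit an excluded line.

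Hence the pairs $(u,v)$ that are not good form a null set among short states with $v>\frac59$. They also form a countable subset of the line $u=1$, because the rest of that line lies in I.

Finally, every branch of $(N,U,Y)\mapsto(N',X',Y')$ in \eqref{run} is an invertible linear map. Follow a solution until regularity fails, or $2X>N$, or it reaches a short state with $v>\frac59$. Up to that moment $U=2X$, so the normalized state is obtained by one of countably many invertible projective maps. Their preimages of null sets are null.
\end{proof}

For $z\in\mathbb C\setminus\{0\}$ we define a solution of \eqref{model} on $\mathbb Z$ as follows. Let $L$ be the real-linear functional with $m_k=L(\xi_k)$. For all sufficiently negative $k$, put
\begin{equation}\label{zsol}
m_k=L(\zeta^kz),\qquad a_k+b_k=2+2\sum_{j\le k-2}|m_j|,
\end{equation}
and continue by \eqref{model}.

At a sufficiently negative index $s$ with $m_{s-1}<0\le m_s$, this solution has a state. There $(X,Y)$ is an invertible linear function of $z$, and $N-1$ is positively homogeneous of degree one in $z$. The map $z\mapsto(X/N,Y/N)$ thus sends rays to rays and is fractional linear on each. Polar coordinates show that its preimages of null sets are null. By Lemma \ref{lm5}, \emph{the solution \eqref{zsol} is good for almost every $z$}.

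\subsection{The exact order}

For a solution of the quadratic recurrence \eqref{rec}, the numbers $Z_k=\xi_k/\zeta^k$ converge to a limit $Z$, and $|Z_k-Z|\le C2^{-k/2}$.

\begin{lemma}\label{lm6}
For $\gamma_k\equiv\gamma$, preimages of null sets under $(m_1,m_2)\mapsto Z$ are null.
\end{lemma}
\begin{proof}
By \eqref{dtheta}, $Z_k$ is a diffeomorphism of the plane. Its absolute Jacobian is a fixed multiple of
\[
J_k=\prod_{j=1}^{k-2}\bigl(1-\theta'(m_j)/2\bigr).
\]
Each factor is at least $1/\kappa$, and $\theta'(m)\le Ce^{-2|m|}$.

By Lemma \ref{lm3}, $Z\ne0$ except at one point. The angle $\arg\zeta$ is an irrational multiple of $\pi$, since $2\cos(2\arg\zeta)=-3/2$ is not an algebraic integer. As $m_k=L(\zeta^kZ)+O(1)$, equidistribution shows that $m_k$ visits each bounded set with frequency zero. Hence $\log J_k=o(k)$. Every point but one therefore lies, for some $\epsilon>0$, in the set
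\[
\{|Z|\le1/\epsilon,\quad J_k\ge\epsilon2^{-k/4}\text{ for all }k\}.
\]
The part of this set where $|m_k|\le k$ is mapped by $Z_k$ into a rectangle of area $O(k2^{-k/2})$, so it has measure $O(k2^{-k/4})$. By the Borel--Cantelli lemma, almost every point has $|m_k|>k$ for large $k$, and thus $\inf_kJ_k>0$.

On $\{\inf_kJ_k\ge\epsilon\}$, Fatou's lemma bounds the measure of $\{Z\in O\}$ by $C|O|/\epsilon$ for each open set $O$. The assertion follows.
\end{proof}

\begin{theorem}\label{th3}
Let $n=2$, let $f$ be $C^3$, and assume \eqref{nondeg}. Put $\rho_*=(3+\sqrt5)^{1/8}$, and consider the property
\begin{equation}\label{order}
0<\liminf_{k\to\infty}\frac{-\log\|g_k\|}{\rho_*^k}\le\limsup_{k\to\infty}\frac{-\log\|g_k\|}{\rho_*^k}<\infty .
\end{equation}
\begin{itemize}
\item[(a)] There is a nonempty open set of pairs $(x_1,\alpha_1)$ on which \eqref{order} holds for every sequence $\gamma_k\in[0,1]$.
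\item[(b)] Let $\gamma_k\equiv\gamma\in[0,1]$, and let $\mathcal I$ have positive length. The proportion, in Lebesgue measure, of pairs in $\{\|x_1\|\le r\}\times\mathcal I$ that satisfy \eqref{order} tends to one as $r\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Phi$ be the map on vectors $(a_s,b_s,a_{s+1},b_{s+1})$ given by eight steps of \eqref{model}, followed by the exchange of $a$ and $b$. Let $Q_*$ be the vector with state $S_*$. Its solution is regular and has $m_k\ne0$ for all $k$, so $\Phi$ is linear on a cone around $Q_*$. The range of this linear map lies in $\{a_s=a_{s+1}\}$, where it acts by \eqref{fib}. Its eigenvalues are therefore $3+\sqrt5$, with eigenvector $Q_*$, and $3-\sqrt5$, $0$, $0$.

Write $Q=tQ_*+Q^\circ$, with $Q^\circ$ in the complementary invariant subspace. Choose a norm in which $\Phi$ contracts that subspace, and let
\[
\mathcal C=\{t\ge T,\ |Q^\circ|\le\epsilon t\}.
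\]
For small $\epsilon$ and large $T$, Lemma \ref{lm4} shows that eight steps of the method and the exchange send $Q\in\mathcal C$ to $\Phi Q+O(1)$. Hence $\mathcal C$ is invariant, and $t$ is sent to $(3+\sqrt5)t+O(1)$. Since also $n_{k+1}\ge n_k-C$, every orbit that enters $\mathcal C$ satisfies \eqref{order}.

For (a), let $(N,X,Y)=NS_*$ with $N$ large. Choose
\[
g_1=(e^{-N},e^{-N-X})^T,\qquad \alpha_1=(1+e^{X-Y})/\lambda_2.
\]
Since $Y<N$, we get $a_2=N+O(1)$ and $b_2=N+Y+O(1)$. So the initial vector is interior to $\mathcal C$, and this remains true for nearby $(x_1,\alpha_1)$.

For (b), let $r_j\to0$ and $N_j=\log(1/r_j)$. Choose $k_j$ with $1\le2^{k_j/2}/N_j<\sqrt2$. Passing to a subsequence, we may assume $\zeta^{k_j}/N_j\to w\ne0$. For $\|\bar x\|\le1$ and $\alpha_1\in\mathcal I$, let $Z$ be the limit belonging to the orbit from $(\bar x,\alpha_1)$ for the quadratic $\frac12x^TAx$. On that orbit,
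\[
m_1=\log\left|\frac{\lambda_1\bar x^{(1)}}{\lambda_2\bar x^{(2)}}\right|,\qquad
m_2-m_1=\log\left|\frac{1-\alpha_1\lambda_1}{1-\alpha_1\lambda_2}\right|,
\]
so null sets of $(m_1,m_2)$ correspond to null sets of $(\bar x,\alpha_1)$. By Lemma \ref{lm6}, the solution \eqref{zsol} with $z=wZ$ is good for almost every $(\bar x,\alpha_1)$. Fix such a pair, on which the constants below may depend, and apply the method to $f$ from $x_1=r_j\bar x$.

For fixed $k$, as $j\to\infty$, $\xi_k$ tends to its value for the quadratic, and $a_k,b_k=N_j+O(1)$. As long as $k\le k_j$ and all values $|m_k|$ so far are at most $N_j/10$, Lemma \ref{lm4} applies inductively and gives
\[
\xi_{k+1}=\zeta\xi_k+O(1),\qquad a_{k+1}+b_{k+1}=a_k+b_k+2|m_{k-1}|+O(1).
\]
In particular $|m_k|\le C2^{k/2}$, so these relations hold for all $k\le k_j-l_0$, with $l_0$ fixed and large. In that range,
\[
\xi_k/\zeta^k-\xi_{k_0}/\zeta^{k_0}=O(2^{-k_0/2})\qquad(k\ge k_0).
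\]
Let $j\to\infty$ and then $k_0\to\infty$, and note that $k_j=o(N_j)$. For each $l\le-l_0$, we find that $(a_{k_j+l},b_{k_j+l})/N_j$ converges to the value of the solution \eqref{zsol} at index $l$.

This solution is regular, so the expressions in \eqref{cond} are positive along it. Lemma \ref{lm4} and induction therefore extend the convergence to every fixed $l$. Since the solution is good, the orbit enters $\mathcal C$, up to the exchange, for all large $j$.

By dominated convergence, the proportion in (b) tends to one along the subsequence. The sequence $r_j$ was arbitrary, so (b) follows.
\end{proof}

\section{Conclusions}

The two-dimensional superlinear convergence of the family \eqref{fam} does not require a quadratic objective. It holds near any nondegenerate minimizer of a $C^2$ function, and for fixed $\gamma_k$ it holds from all nearby points once $\alpha_1\ne2/(\lambda_1+\lambda_2)$. The $R$-order does depend on the objective. Under \eqref{nondeg}, the secant error typically locks the iteration into an eight-step pattern and lowers the order to $(3+\sqrt5)^{1/8}$.

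For Lipschitz Hessians, Theorems \ref{th1} and \ref{th3} place the best order valid for all nonexceptional orbits between $1.158$ and $1.230$. We have not determined it. We also leave open whether the set of starting data excluded in Theorem \ref{th3}(b) has measure zero for a fixed radius.

\end{document}
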